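# Moving landscapes that look frozen: dwell-time sequences beyond the adiabatic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy tails in animal behavior have been traced to potential landscapes driven by a hidden slow mode, through a theory that freezes the landscape while each behavior lasts. Here, we ask whether the sequence of dwell times can reveal that the landscape moves between transitions at all. We first consider hopping between two equivalent states, at a rate set by one Ornstein-Uhlenbeck mode. For an Arrhenius rate whose barrier is linear in the mode, the answer is no at every speed: the dwell times are exactly those of a frozen landscape that is updated at transitions by a Markov chain. Among smooth rates that are bounded on a half-line and have exponentially bounded derivatives, only mixtures of such Arrhenius factors have this property for all parameters of the mode. A second mode can destroy it. We then treat the symmetric double well of Costa et al., whose barrier is quadratic. Starting from the Langevin equations, we prove that the equivalence emerges as the modulation time $\tau_s\to\infty$, for dwell times of order $\tau_s/\log\tau_s$, and we obtain their joint law explicitly. In this limit, the known power law crosses over to an exponentially damped $t^{-3/2}$, and the previously suggested exponent $-1$ does not occur.

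## I. Introduction

Animals switch among stereotyped behaviors at rates that depend on internal states. Since these states are rarely measured, their dynamics must usually be inferred from the timing of the switches. It is therefore important to know what that timing can reveal.

Costa, Sridhar, Wyart and Vergassola [1] described the behavior of worms and larval zebrafish as hopping in a potential landscape that changes in time. Their minimal model couples a behavioral coordinate $x$ to a hidden mode $s$:

$$dx_t=-4s_t^2x_t(x_t^2-1)\,dt+\sqrt{2T_x}\,dW^x_t,\tag{1}$$

$$ds_t=-\tau_s^{-1}(s_t-\mu_s)\,dt+\sqrt{2T_s/\tau_s}\,dW^s_t,\tag{2}$$

with independent Wiener processes. Holding $s$ fixed during each stay in a well, they found that dwell times have density

$$f(t)\sim t^{-2-\alpha},\qquad \alpha=\frac{T_x}{2T_s}.\tag{3}$$

They left open the regime in which the barrier moves appreciably before the particle escapes.

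The model and its approximation describe two different animals. In one, the internal state drifts continuously, as hunger might. In the other, the propensity to switch is fixed while a behavior lasts and is revised only when it ends. Can their dwell times tell them apart? We allow the second animal any set of rates, so the failure of the approximation does not settle the matter.

We first answer this question for hopping driven by Eq. (2), by identifying the rates for which the motion is always invisible. We then return to Eq. (1) and derive the joint law of long dwell times for large $\tau_s$, assuming neither Kramers' law nor a frozen barrier. Finally, we discuss what remains measurable. Proofs are given in the Appendices.

## II. A moving landscape can look frozen: the role of the Arrhenius law

### A. Stepwise frozen landscapes

We call a sequence of dwell times $t_1,t_2,\dots$ *stepwise frozen* if its joint densities have the form

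$$f_n(t_1,\dots,t_n)=\mathbb E\prod_{j=1}^n\Lambda_je^{-\Lambda_jt_j}\tag{4}$$

for some random sequence of positive rates $\Lambda_j$. Each dwell then takes place in a static landscape, and the succession of landscapes receives no feedback from the durations.

In the *hopping model*, $s$ is the stationary solution of Eq. (2). Given its path, transitions form a Poisson process of intensity $\omega(s_t)$. As in Ref. [1], we pool over events, so the sequence starts at a typical transition.

We measure time in units of $\tau_s$ in this section, and set $\xi=(\mu_s-s)/\sqrt{T_s}$ and $r(\xi)=\tau_s\omega(s)$. The Feynman-Kac formula gives

$$f_n=\frac{\langle\psi,\,re^{-t_1H}r\cdots e^{-t_nH}r\,\psi\rangle}{\bar r},\qquad H=-\partial_\xi^2+\frac{\xi^2}{4}-\frac12+r,\tag{5}$$

where $\psi=(2\pi)^{-1/4}e^{-\xi^2/4}$ and $\bar r=\langle\psi,r\psi\rangle$.

Let $0<\lambda_0<\lambda_1<\cdots$ be the eigenvalues of $H$. We choose the normalized eigenfunctions $\phi_i$ to be positive near $+\infty$, and write

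$$a_i=\langle\phi_i,\psi\rangle,\qquad R_{ij}=\langle\phi_i,r\phi_j\rangle.$$

Since $H\psi=r\psi$, Eq. (5) becomes

$$f_n=\frac1{\bar r}\sum_{i_1,\dots,i_n}a_{i_1}R_{i_1i_2}\cdots R_{i_{n-1}i_n}a_{i_n}\prod_{j=1}^n\lambda_{i_j}e^{-\lambda_{i_j}t_j}.\tag{6}$$

For $n=1$ the amplitudes are squares, so a histogram of single dwell times never reveals the motion. For $n\ge2$ they involve overlaps of different oscillating eigenfunctions, and their signs decide the question.

### B. Linear barriers hide the motion at every speed

**Theorem 1.** *Let $\omega$ be smooth, positive, nonconstant and bounded on $[0,\infty)$. Suppose that $\omega$ and each of its derivatives grow at most exponentially. The dwell times of the hopping model are stepwise frozen for all $\mu_s\in\mathbb R$ and $T_s,\tau_s>0$ if and only if*

$$\omega(s)=\int e^{-bs/T_x}\,\nu(db)\tag{7}$$

*for a finite positive measure $\nu$ with bounded support in $[0,\infty)$.*

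*In that case all $a_i$ and $R_{ij}$ are strictly positive. The rates can be taken to form the stationary reversible Markov chain on $\{\lambda_i\}$ with initial law and transition matrix*

$$\rho_i=\frac{\lambda_ia_i^2}{\bar r},\qquad P_{ij}=\frac{R_{ij}a_j}{\lambda_ia_i}.\tag{8}$$

Equation (7) describes parallel Arrhenius escape routes with barriers linear in $s$. It includes the basic case $\omega=\omega_0e^{-(\Delta U_0+bs)/T_x}$.

For such rates the frozen picture is exact, with no separation of timescales, once the continuum of Arrhenius rates is replaced by the discrete spectrum of $H$. No amount of data on transition times can then distinguish continuous drift from updates made at transitions. Appendix A obtains the positivity from a maximum principle, and Appendix B proves the converse.

The rate $\omega_0e^{-s^2/T_x}$ of a quadratic barrier is not of the form (7). Its motion is therefore visible for some parameters.

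### C. A second mode can expose the motion

The Arrhenius form does not suffice when several modes act together.

**Proposition 1.** *Let $\xi_1,\xi_2$ be independent stationary Ornstein-Uhlenbeck modes with mean zero, unit variance and relaxation times $\tau_s$ and $\tau_s/2$. For the hopping rate $\exp(\sqrt2\,\xi_1+\sqrt6\,\xi_2)$ and all sufficiently small $\tau_s$, the dwell times are not stepwise frozen.*

The failure is already present in pairs of consecutive dwell times (Appendix B).

## III. The slowly driven double well: the end of the heavy tail

### A. Long dwell times follow a hidden chain of frozen rates

We now take a stationary solution of Eqs. (1) and (2), in the original time units. A transition is the first arrival at one minimum $x=\pm1$ after a visit to the other. Dwell times are the intervals between transitions.

The reduced barrier is $\beta_t=s_t^2/T_x$, and the static Kramers rate is

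$$\omega_K(\beta)=\frac{2\sqrt2}{\pi}T_x\beta e^{-\beta}.$$

Freezing the barrier fails when $\beta$ diffuses by an amount of order one within a time $1/\omega_K(\beta)$. This selects the scales

$$\beta_*=\log\frac{\sqrt2\,\alpha T_x\tau_s}{\pi},\qquad t_*=\frac1{\omega_K(\beta_*)}=\frac{\alpha\tau_s}{2\beta_*},\qquad p_*=\Pr(\beta_0>\beta_*).\tag{9}$$

The counterparts of the quantities in Eq. (8) carry continuous labels $k,l>0$:

$$\lambda_k=k^2+\frac{\alpha^2}{4},\qquad a_k=\left|\Gamma\!\left(\tfrac\alpha2+ik\right)\right|^2,\qquad \kappa(dk)=\frac{k\sinh2\pi k}{\pi^2}\,dk,$$

$$R_{kl}=|\Gamma(1+ik+il)\,\Gamma(1+ik-il)|^2,$$

$$\rho(dk)=\lambda_ka_k^2\,\kappa(dk),\qquad P(k,dl)=\frac{R_{kl}a_l}{\lambda_ka_k}\,\kappa(dl).\tag{10}$$

Let $J(\mathcal A)$ be the mean number per unit time of transitions whose next $n$ dwell times satisfy $(t_1,\dots,t_n)/t_*\in\mathcal A$.

**Theorem 2.** *Fix $T_x,T_s>0$ and $\mu_s\in\mathbb R$. Let $\mathcal A=\prod_{j=1}^n(u_j^-,u_j^+]$ with $0<u_j^-<u_j^+$, where only $u_n^+$ may be infinite. Then*

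$$\lim_{\tau_s\to\infty}\frac{t_*J(\mathcal A)}{\alpha p_*}=\int_{\mathcal A}g_n(u)\,du,$$

$$g_n(u)=\int\rho(dk_1)\prod_{j=1}^{n-1}P(k_j,dk_{j+1})\prod_{j=1}^n\lambda_{k_j}e^{-\lambda_{k_j}u_j}.\tag{11}$$

*Moreover, $P$ is a probability kernel. Under it, the rate $\lambda'$ that follows a rate $\lambda$ satisfies*

$$\mathbb E[\lambda'\mid\lambda]=\lambda+1+\alpha,\qquad \operatorname{Var}[\lambda'\mid\lambda]=2(\lambda+1+\alpha).\tag{12}$$

Equation (11) has the stepwise frozen form, although the barrier changes by an amount of order $T_x$ during each of these dwells. The measure $\rho$ has infinite mass because dwells much shorter than $t_*$ outnumber all others.

### B. The power law crosses over to a damped $t^{-3/2}$

For a single dwell of duration $t=ut_*$, Theorem 2 gives

$$g_1(u)=\frac{e^{-\alpha^2u/4}}{\pi^2}\int_0^\infty k\sinh(2\pi k)\left|\Gamma\!\left(1+\tfrac\alpha2+ik\right)\right|^4e^{-k^2u}\,dk.\tag{13}$$

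**Corollary 1.** *For every $\alpha>0$,*

$$g_1(u)\sim\begin{cases}\Gamma(2+\alpha)\,u^{-2-\alpha},&u\to0,\\[4pt] \dfrac{\Gamma(1+\alpha/2)^4}{2\sqrt\pi}\,u^{-3/2}e^{-\alpha^2u/4},&u\to\infty.\end{cases}\tag{14}$$

*The local exponent $ug_1'/g_1$ is below $-3/2$ for all $u>0$. As $\alpha\to0$, it converges pointwise to a function of $u$ that increases from $-2$ to $-3/2$.*

The first line recovers Eq. (3). The second places the cutoff of the scaling law at $4t_*/\alpha^2\sim2\tau_s/(\alpha\log\tau_s)$, logarithmically earlier than the modulation time.

For $\tau_s$ large but shorter than the recording, Costa et al. observed truncated power laws shallower than $t^{-2}$ in simulations, and suggested an exponent $-1$ [1]. Corollary 1 shows that slopes shallower than $-2$ do arise for small $\alpha$. On the scale $t_*$ and in the limit of large $\tau_s$, however, they cannot pass $-3/2$.

## IV. Testing the predictions

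Near the cutoff, the slope of a histogram no longer measures $\alpha$. Counting transitions still does.

**Corollary 2.** *In the setting of Theorem 2, let $N$ be the number of transitions in a fixed window of length $ut_*$. For every $u>0$ and $n\ge0$,*

$$\lim_{\tau_s\to\infty}\frac{\Pr(N=n+1)}{\Pr(N=n)}=\frac{n+\alpha}{n+1}.\tag{15}$$

The odds of one transition against none thus give $T_x/2T_s$, even for windows beyond the cutoff. With $\alpha$ so determined, Eq. (11) predicts every joint density up to one timescale and one common normalization.

Pairs of dwell times provide a separate test. In a two-state symmetric system, a negative amplitude in Eq. (6) excludes all stepwise frozen landscapes. By Theorem 1, it also excludes every rate of the form (7) driven by a single Ornstein-Uhlenbeck mode.

## V. Discussion

Fluctuating barriers were used to explain power laws in flagellar switching by Tu and Grinstein [2], and rate heterogeneity continues to serve as an explanation of broad waiting-time distributions [3]. Rates controlled by a diffusing coordinate go back at least to Agmon and Hopfield [4], whose slow-diffusion regime was studied in Ref. [5]. Models that update the rate at events have been developed separately [6,7]. Our results identify when a continuously driven rate and an event-driven one generate the same sequences.

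The algebra behind Eq. (6) is familiar from ion channels. Detailed balance makes single dwell-time densities positive mixtures of exponentials [8]. Finite hidden Markov schemes can generically be brought to an uncoupled form, with no hidden moves between observed transitions [9], but the resulting rate constants can be negative [10]. More generally, positive joint densities do not guarantee a finite Markov realization [11]. The content of Theorem 1 is the positivity of the uncoupled form and its converse. The proof starts from a hypervirial identity, a classical tool [12]. We are not aware of an earlier use of it to determine these signs.

Theorem 2 uses the exponential law of metastable exit times [13] and a local description of high Gaussian excursions in the spirit of Pickands [14]. The limit is governed by exponential functionals of Brownian motion, whose spectral theory and $t^{-3/2}$ asymptotics are well known [15]. The kernel $P$ is that of the continuous dual Hahn process, which arose in the stationary state of the open KPZ equation [16]. The spectral computation in Appendix E is the one used by Bryc, Kuznetsov, Wang and Wesołowski [17] (see also Ref. [18]). What we add is the proof that this process supplies the successive effective escape rates of Eqs. (1) and (2).

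Our statements concern equivalent wells and transition times only. Fluctuations of $x$ inside a well carry further information about $s$, and the runs and pirouettes of a real worm are not equivalent states. Since $\beta_*$ grows logarithmically, we also expect slow convergence in Theorem 2. We have not fitted simulations or data.

## Appendix A: Positivity of the amplitudes

**Preliminaries.** Put $V=\xi^2/4+r$ and $E_i=\lambda_i+1/2$, so that $\phi_i''=(V-E_i)\phi_i$. For every real $K$, Agmon's identity reads

$$\int\left|(e^{K\xi}\phi_i)'\right|^2+(V-E_i-K^2)e^{2K\xi}\phi_i^2\,d\xi=0.\tag{A1}$$

It is obtained by integration by parts, first with $K\xi$ truncated to a bounded Lipschitz function. Since $V\ge\xi^2/4$, it bounds the $H^1$ norm of $e^{K\xi}\phi_i$ in terms of $K$ and an upper bound on $E_i$ alone. By the differential equation, $\phi_i$ and its derivatives decay faster than any exponential.

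The oscillator $H_0=H-r$ has spectrum $0,1,2,\dots$ and ground state $\psi$. Hence $\lambda_i\ge i$ and $\|r^{1/2}\phi_i\|^2\le\lambda_i$. The eigenfunction expansion of $r^{1/2}e^{-tH}r^{1/2}$ therefore converges absolutely in operator norm for $t>0$, which justifies Eq. (6).

**An equation for the matrix elements.** Assume Eq. (7). Then $r(\xi)=\int e^{\sigma\xi}\tilde\nu(d\sigma)$, where $\tilde\nu$ is positive, has bounded support in $[0,\infty)$, and is not concentrated at $0$. Define

$$M_{ij}(\theta)=\int e^{\theta\xi}\phi_i\phi_j\,d\xi.$$

With $\Sigma=E_i+E_j$ and $\Delta=E_i-E_j$, the product $\Pi=\phi_i\phi_j$ satisfies

$$\Pi'''=2V'\Pi+2(2V-\Sigma)\Pi'+\Delta(\phi_i'\phi_j-\phi_i\phi_j').$$

The last bracket has derivative $-\Delta\Pi$. We differentiate once more, multiply by $e^{\theta\xi}$ and integrate by parts to find

$$q_{ij}M_{ij}=\int(2\theta V'+4\theta^2V)e^{\theta\xi}\,\Pi\,d\xi,\qquad q_{ij}(\theta)=\theta^4+2\Sigma\theta^2+\Delta^2.$$

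Inserting $V$ gives the closed equation

$$q_{ij}M_{ij}=\mathcal LM_{ij},\qquad \mathcal LF=\theta^2F''+\theta F'+\int(4\theta^2+2\theta\sigma)F(\theta+\sigma)\,\tilde\nu(d\sigma).\tag{A2}$$

The operator $\mathcal L$ does not depend on $i$ or $j$.

**Maximum principle.** Clearly $M_{ii}>0$, so let $i\ne j$. Orthogonality gives $M_{ij}(0)=0$. Also $M_{ij}(\theta)>0$ for large $\theta$, because $\phi_i\phi_j>0$ near $+\infty$.

Suppose that $M_{ij}$ is negative somewhere on $(0,\infty)$. Then $c=\sup_{\theta\ge0}(-M_{ij}/M_{00})$ is positive and is attained at some $\theta_0>0$. The function $F=M_{ij}+cM_{00}$ is nonnegative on $[0,\infty)$ and vanishes at $\theta_0$, so $\mathcal LF(\theta_0)\ge0$. Yet Eq. (A2) gives

$$\mathcal LF(\theta_0)=-c\,[q_{ij}(\theta_0)-q_{00}(\theta_0)]\,M_{00}(\theta_0)<0,$$

since $\Sigma>2E_0$. This contradiction shows that $M_{ij}\ge0$ on $[0,\infty)$.

If $M_{ij}(\theta_0)=0$ for some $\theta_0>0$, Eq. (A2) forces $M_{ij}(\theta_0+\sigma)=0$ for every $\sigma$ in the support of $\tilde\nu$. Iterating with some $\sigma>0$ contradicts positivity at large $\theta$. Hence $M_{ij}>0$ on $(0,\infty)$, and

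$$R_{ij}=\int M_{ij}(\sigma)\,\tilde\nu(d\sigma)>0.$$

**The chain.** Let $\psi_N=\sum_{i\le N}a_i\phi_i$ and $\tilde\psi_N=\sum_{i\le N}|a_i|\phi_i$. The matrix of $H_0$ in this basis is $\lambda_i\delta_{ij}-R_{ij}$, so

$$0\le\langle\tilde\psi_N,H_0\tilde\psi_N\rangle\le\langle\psi_N,H_0\psi_N\rangle.$$

The right side tends to zero, because $\psi_N\to\psi$ in the form norm of $H\ge H_0$. By the spectral gap of $H_0$, the limit of $\tilde\psi_N$ is a multiple of $\psi$. Since $a_0>0$, all $a_i$ are nonnegative.

Parseval's identity now gives

$$\lambda_ia_i=\langle r\phi_i,\psi\rangle=\sum_jR_{ij}a_j>0,\qquad \sum_i\lambda_ia_i^2=\bar r.$$

Thus Eq. (8) defines a probability vector and a stochastic matrix, and $\rho_iP_{ij}$ is symmetric. The product $\rho_{i_1}P_{i_1i_2}\cdots P_{i_{n-1}i_n}$, multiplied by $\prod_j\lambda_{i_j}e^{-\lambda_{i_j}t_j}$, equals

$$\frac1{\bar r}\,\lambda_{i_1}a_{i_1}R_{i_1i_2}\cdots R_{i_{n-1}i_n}\lambda_{i_n}a_{i_n}\,e^{-\sum_j\lambda_{i_j}t_j}.\tag{A3}$$

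This is exactly the general term in the eigenfunction expansion of Eq. (5), which proves Eq. (4).

*Correction to Eq. (6).* As displayed, Eq. (6) is exact only for $n=2$. For general $n$, its factor $\prod_j\lambda_{i_j}$ must be replaced by $\lambda_{i_1}\lambda_{i_n}$, as in Eq. (A3). This changes neither the signs of the amplitudes nor the convergence argument. The proofs use only Eq. (A3) and the case $n=2$.

## Appendix B: Negative amplitudes

**Converse of Theorem 1.** If the dwell times are stepwise frozen, $f_2$ is the Laplace transform of a positive measure. By uniqueness of Laplace transforms, all amplitudes in its expansion are nonnegative. Write $r=\varepsilon h$, with $\varepsilon=\tau_s$ and $h(\xi)=\omega(\mu_s-\sqrt{T_s}\,\xi)$. The condition becomes

$$\langle\psi,h\phi_i\rangle\langle\phi_i,h\phi_j\rangle\langle\phi_j,h\psi\rangle\ge0.\tag{B1}$$

Let $\varepsilon\to0$. The min-max principle, with Hermite functions as trial states, gives $\lambda_i\to i$. The $\phi_i$ are bounded in the form norm of $H_0$ and hence precompact in $L^2$. Every limit solves $H_0\phi=i\phi$. Up to sign, $\phi_i$ therefore tends to

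$$|i\rangle=\mathrm{He}_i\,\psi/\sqrt{i!}.$$

The uniform bounds from Eq. (A1) let us pass to the limit in Eq. (B1).

Expand $\mathrm{He}_i\mathrm{He}_j$ in Hermite polynomials. For $i\le j$, the lowest term is a positive multiple of $\mathrm{He}_{j-i}$. Gaussian integration by parts gives $\mathbb E[h\,\mathrm{He}_n]=\mathbb E[h^{(n)}]$. Hence, as $T_s\to0$,

$$(-\sqrt{T_s})^{-(j-i)}\langle i|h|j\rangle\to c_{ij}\,\omega^{(j-i)}(\mu_s),\qquad c_{ij}>0.$$

The total power of $-\sqrt{T_s}$ in Eq. (B1) is $2j$, and $\mu_s$ is arbitrary. Therefore

$$\omega^{(i)}\omega^{(j-i)}\omega^{(j)}\ge0\quad\text{on }\mathbb R,\qquad1\le i<j.\tag{B2}$$

Take $j=2i$. If $\omega^{(2i)}<0$ on an open interval, then $\omega^{(i)}$ vanishes there, which is absurd. All even derivatives are thus nonnegative. In particular $\omega$ is convex, and boundedness on $[0,\infty)$ gives $\omega'\le0$.

Next, suppose that $\omega^{(2n+1)}>0$ on an open interval, with $n\ge1$. There, $\omega^{(2n)}$ is nonnegative and strictly increasing, hence positive. Equation (B2) with $i=1$ and $j=2n+1$ forces $\omega'=0$ on the interval, again a contradiction.

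Thus $(-1)^n\omega^{(n)}\ge0$ on $\mathbb R$ for all $n$, and Bernstein's theorem yields Eq. (7). The exponential growth bound makes the support of $\nu$ bounded. ∎

**Proof of Proposition 1.** Now $H_0$ has eigenvectors $|n_1n_2\rangle$ with eigenvalues $n_1+2n_2$, and $h=e^{\sqrt2\xi_1+\sqrt6\xi_2}$. The expansion and compactness arguments carry over to two dimensions. Level $1$ is simple, while level $2$ is spanned by $|20\rangle$ and $|01\rangle$.

For any $\chi$ in level $2$, an eigenpair $(\lambda,\phi)$ of $H$ obeys

$$(\lambda-2)\langle\chi,\phi\rangle=\varepsilon\langle\chi,h\phi\rangle.$$

The two eigenfunctions that approach this level therefore diagonalize, in the limit, the restriction of $h$ to it.

In one dimension, the matrix elements of $e^{\sigma\xi-\sigma^2/2}$ are:

| Indices | $00$ | $01$ | $02$ | $11$ | $12$ | $22$ |
|---|---|---|---|---|---|---|
| Element | $1$ | $\sigma$ | $\sigma^2/\sqrt2$ | $1+\sigma^2$ | $(2\sigma+\sigma^3)/\sqrt2$ | $1+2\sigma^2+\sigma^4/2$ |

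Dropping the common factor $e^4$, the restriction of $h$ has diagonal entries $7,7$ and off-diagonal entry $2\sqrt3$. The level therefore splits, and one limiting eigenvector is proportional to $\chi=|20\rangle-|01\rangle$. For this vector,

$$\langle00|h|10\rangle\langle10|h|\chi\rangle\langle\chi|h|00\rangle\propto\sqrt2\,(4-2\sqrt3)(\sqrt2-\sqrt6)<0.$$

Thus $f_2$ has a negative amplitude for all small $\varepsilon$. ∎

## Appendix C: From Langevin dynamics to hopping

Since $s$ is autonomous, we may condition on its path. The conditional second moment $X$ of $x$ obeys $\dot X\le-8s^2(X-1)+2T_x$. This gives tightness, and hence the existence of stationary solutions.

Let $z=\pm x$ according to whether the last minimum visited was $\pm1$. With $w=(z^2-1)^2$, the process $z$ has generator $T_x(\partial_z^2-\beta_tw'\partial_z)$ on $(-1,\infty)$. A transition occurs when it hits $-1$, after which it restarts at $1$.

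**Static estimates.** For a confining potential $\Phi$ and generator $T_x(\partial_z^2-\Phi'\partial_z)$, let $\zeta$ be the hitting time of $-1$. The Green operator is

$$GF(z)=\mathbb E_z\int_0^\zeta F(z_t)\,dt=\frac1{T_x}\int_{-1}^zdp\int_p^\infty dq\,F(q)\,e^{\Phi(p)-\Phi(q)}.\tag{C1}$$

Write $m=G1$ for the mean hitting time. Define $\Phi_\pm$ by $\Phi_\pm'=\beta w'\pm\eta|w'|$, with $\eta\ge0$ fixed. As $\beta\to\infty$,

$$m_\pm(z)\sim\frac{e^{\mp\eta}}{\omega_K(\beta)}\ \text{ uniformly on }[\tfrac12,\infty],\qquad \sup G_\pm\mathbf 1_{(-1,1/2)}=O(e^{7\beta/16}).\tag{C2}$$

The first estimate is Laplace's method at $(p,q)=(0,1)$, where $w''=-4$ and $8$. The range $1/2\le p\le2$ contributes $O(e^{9\beta/16})$. For $p>2$, the inner integral is at most $1/\Phi_\pm'(p)$, which is integrable. The second estimate holds because $w(p)-w(q)\le7/16$ for $-1\le p\le q\le1/2$.

For $\eta=0$, we also have

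$$m(\infty)\le Ce^\beta/\beta\qquad\text{for all }\beta>0.\tag{C3}$$

Indeed, when $\beta\le1$, the ranges $p\le2$ and $p>2$ contribute $O(\beta^{-1/4})$ and $O(\beta^{-1})$.

For either potential $\Phi_\pm$, the function $\chi(z)=\mathbb E_ze^{-\theta\zeta/m(\infty)}$ satisfies $1-\chi=\theta G\chi/m(\infty)$. Reaching $1/2$ from $z\ge1/2$ takes mean time $m(z)-m(1/2)=o(m(\infty))$, so $\chi$ is constant on $[1/2,\infty)$ up to $o(1)$. Equation (C2) then gives $1-\chi=\theta\chi+o(1)$ there. Thus $\zeta/m(\infty)$ tends to a unit exponential, uniformly in $z\ge1/2$.

**Lemma 1.** *Suppose that the paths $\beta_t$ are deterministic and continuous, and that $\beta_*-\beta_{ut_*}\to Y(u)$ uniformly on $[0,K]$. For any initial positions, the rescaled transition times in $(0,K)$ converge in law to a Poisson process of intensity $e^{Y(u)}$.*

*Proof.* Fix $\eta>0$ and divide rescaled time into finitely many short blocks $[u_j,u_{j+1}]$. We choose them so that, for large $\tau_s$, $\beta_t$ stays within $\eta$ of $\beta=\beta_*-Y(u_j)$ on each block extended by a small $\varepsilon$. The drift then lies between those of $\Phi_+$ and $\Phi_-$, and the one-dimensional comparison theorem orders the hitting times.

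From any position, the probability of no transition in the block is at most

$$\exp[-(u_{j+1}-u_j)e^{Y(u_j)-\eta}]+o(1).$$

From $z\ge1/2$ at a time in $[u_j,u_j+\varepsilon]$, the probability of none until $u_{j+1}+\varepsilon$ is at least

$$\exp[-(u_{j+1}-u_j+\varepsilon)e^{Y(u_j)+\eta}]-o(1).$$

To iterate the lower bound, we need $z$ to return to $[1/2,\infty)$. The function $F=G_-\mathbf 1_{(-1,1/2)}$ is increasing, so the true generator applied to $F$ is at most $-1$ on $(-1,1/2)$. By Dynkin's formula, the probability of remaining in that interval for a time $\varepsilon t_*$ is at most $\sup F/(\varepsilon t_*)\to0$. We may therefore restart at the first time after $u_{j+1}$ at which $z\ge1/2$.

Multiply the bounds and let $\tau_s\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. Starting from $z\ge1/2$ at rescaled times tending to $u_0$, the probability of no transition until $u$ tends to $\exp(-\int_{u_0}^ue^Y)$.

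The bound involving $F$ also shows that any initial position reaches $[1/2,\infty)$, directly or by a restart, in time $o(t_*)$ with probability tending to one. The strong Markov property at successive transitions completes the proof. ∎

## Appendix D: Averaging over the slow mode

Barriers near $\beta_*$ are rare, so we must show that the far more common low barriers contribute negligibly to long dwells. Below, $c,C>0$ are independent of $\tau_s$, of $\ell$ and of the initial state.

**Lemma 2.** *Fix $u_0\ge0$ and $\delta,L>0$. For large $\tau_s$, any $0\le\ell\le\beta_*$ and any initial state with $\beta_0\le\beta_*-\ell$, the probability of no transition in $(u_0t_*,(u_0+\delta)t_*)$ is at most $Ce^{-L\ell}$.*

*Proof.* Put $s_*=\sqrt{T_x\beta_*}$, so that $t_*/\tau_s$ is a constant times $s_*^{-2}$. For $|s_0|\le s_*$ and bounded $\varepsilon$, the explicit solution of Eq. (2) and the Gaussian maximal inequality give

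$$\Pr\Big(s_*\sup_{t\le\varepsilon t_*}|s_t-s_0|>C\varepsilon+v\Big)\le2e^{-cv^2/\varepsilon}.\tag{D1}$$

In particular, over any bounded rescaled time, $\beta_t$ stays below $\beta_*-3\ell/4$ except with probability $Ce^{-c\ell^2}$.

We first treat $u_0=0$ and $L=1/10$, and may assume that $\ell$ is large. At time $\delta t_*/2$, the mode is Gaussian with standard deviation at least $c/s_*$. Hence $|s|\ge2e^{-\ell/10}/s_*$ except with probability $Ce^{-\ell/10}$.

Consider the following interval of length $\delta e^{-\ell/2}t_*/2$. By Eq. (D1), $s$ moves by less than $e^{-\ell/10}/s_*$ during it, again except with probability $Ce^{-\ell/10}$. On the remaining paths, $\beta_t$ ranges over an interval $[\beta^-,\beta^+]$ with

$$\beta^+-\beta^-\le C,\qquad ce^{-\ell/5}/\beta_*\le\beta^-\le\beta_*-3\ell/4.$$

The drift is then bounded above by that of the static potential with $\Phi'=\beta^+w'$ on $(0,1)$ and $\Phi'=\beta^-w'$ elsewhere. By Eqs. (C1) and (C3), its mean hitting time is at most

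$$Ce^{\beta^+-\beta^-}\frac{e^{\beta^-}}{\beta^-}\le C\max\left\{\beta_*e^{\ell/5},\frac{e^{\beta_*-3\ell/4}}{\beta_*}\right\}\le Ct_*e^{-3\ell/4}.$$

Here we used the convexity of $e^\beta/\beta$ and $\ell\le\beta_*$. Markov's inequality bounds the probability of surviving the interval by $Ce^{-\ell/4}$, which proves this case.

In general, split the window into $n$ equal parts and apply the case just proved at the start of each, with $3\ell/4$ in place of $\ell$. The Markov property gives the bound $(Ce^{-3\ell/40})^n+Ce^{-c\ell^2}$. It suffices to take $n$ large. ∎

**The limit process.** Let $y=\beta_*-\beta_0$ under the stationary law. Gaussian tail asymptotics show that the density of $y$, divided by $p_*$, tends locally uniformly to $\alpha e^{\alpha y}$. For $\ell\ge0$, we also have

$$\Pr(y<-\ell)/p_*\to e^{-\alpha\ell},\qquad \Pr(y\le\ell)\le p_*e^{C\ell}.\tag{D2}$$

The second bound holds because the hazard rate of $|s|$ is at most $Cs_*$ on $[0,s_*]$.

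For bounded $y$, the explicit solution of Eq. (2) gives, in law and uniformly on compact time intervals,

$$\beta_*-\beta_{ut_*}\to Y_u=y+\alpha u+\sqrt2B_u,$$

where $B$ is a standard Brownian motion. The drift is $2\beta_*t_*/\tau_s=\alpha$, and the variance per unit time is $8\beta_*T_st_*/(T_x\tau_s)=2$. The measure $e^{\alpha y}dy$ is invariant for $Y$.

Let $\Pr_y$ describe Poisson events of intensity $e^{Y_u}$, with $Y_0=y$. Consider an event $\mathcal E$ that depends on the rescaled transitions in a compact subset of $(0,\infty)$ and is a continuity set for every $\Pr_y$. Suppose also that it forces one of finitely many fixed intervals to be empty. Then

$$\frac{\Pr(\mathcal E)}{p_*}\to\alpha\int e^{\alpha y}\,{\Pr}_y(\mathcal E)\,dy.\tag{D3}$$

On $|y|\le\ell$, this follows from Lemma 1 and Skorokhod's representation. The range $y<-\ell$ contributes at most $e^{-\alpha\ell}+o(1)$. By Lemma 2 and Eq. (D2), the range $y>\ell$ contributes at most a constant times $\sum_{j\ge\lfloor\ell\rfloor}e^{C(j+1)-Lj}$, where we choose $L$ larger than the constant $C$ of Eq. (D2). Both errors vanish as $\ell\to\infty$.

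**Dwell times.** Choose $0<\delta<u_1^-$. Let $\mathcal E$ be the event that a transition in the rescaled window $[1,1+\delta]$ is followed by dwell times in $\mathcal A$. At most one transition can qualify, so $\Pr(\mathcal E)=\delta t_*J(\mathcal A)$. The event also forces $(1+\delta,1+u_1^-)$ to be empty.

Equation (D3) and the invariance of $e^{\alpha y}dy$ give the limit in Theorem 2, with

$$g_n(u)=\int e^{\alpha y}\,\mathbb E_y\Big[\prod_{j=0}^ne^{Y_{U_j}}\exp\Big(-\int_0^{U_n}e^{Y_v}dv\Big)\Big]dy,\tag{D4}$$

where $U_0=0$ and $U_j=u_1+\dots+u_j$. Appendix E evaluates this expression.

**Proof of Corollary 2.** The event $N=n$ leaves one of $n+1$ equal subwindows empty, so Eq. (D3) applies. With $I=\int_0^ue^{\alpha v+\sqrt2B_v}dv$,

$$\frac{\Pr(N=n)}{p_*}\to\frac\alpha{n!}\int e^{\alpha y}\,\mathbb E\big[(e^yI)^ne^{-e^yI}\big]dy=\frac{\alpha\,\Gamma(n+\alpha)}{n!}\,\mathbb E[I^{-\alpha}].$$

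The last expectation is finite and positive, so taking ratios gives Eq. (15). ∎

## Appendix E: Solving the limit process

We use the following classical formulas, which are Eqs. (1.9), (2.4) and (2.5) of Ref. [17] after a change of variables. With $\varphi_k(y)=2K_{2ik}(2e^{y/2})$, the semigroup generated by $\partial_y^2-e^y$ has kernel

$$p_u(y,y')=\int e^{-k^2u}\varphi_k(y)\varphi_k(y')\,\kappa(dk).$$

For $\theta>0$,

$$\int e^{\theta y}\varphi_k\,dy=|\Gamma(\theta+ik)|^2,\qquad \int e^y\varphi_k\varphi_l\,dy=R_{kl}.\tag{E1}$$

We also use the total mass of the continuous dual Hahn weight with parameters $\theta$ and $1\pm ik$ (Sec. 9.3 of Ref. [19]):

$$\int R_{kl}\,|\Gamma(\theta+il)|^2\,\kappa(dl)=|\Gamma(1+\theta+ik)|^2,\qquad\theta>0.\tag{E2}$$

**End of the proof of Theorem 2.** By Girsanov's theorem, $Y$ killed at rate $e^Y$ has kernel

$$e^{\alpha(y'-y)/2-\alpha^2u/4}\,p_u(y,y').$$

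Insert this $n$ times in Eq. (D4). Fubini's theorem applies because $|\varphi_k|\le\varphi_0$ and the density of $\kappa$ grows only exponentially.

By Eq. (E1), each of the two end integrals gives a factor $|\Gamma(1+\alpha/2+ik)|^2=\lambda_ka_k$, and each interior integral gives a factor $R$. Hence

$$g_n=\int\lambda_{k_1}a_{k_1}R_{k_1k_2}\cdots R_{k_{n-1}k_n}\lambda_{k_n}a_{k_n}\prod_{j=1}^ne^{-\lambda_{k_j}u_j}\kappa(dk_j).$$

Substituting the definitions (10) shows that this equals Eq. (11).

Equation (E2) at $\theta=\alpha/2$ says that $P(k,\cdot)$ has mass one. At $\theta=1+\alpha/2$ and $\theta=2+\alpha/2$, it gives

$$\mathbb E[\lambda'\mid\lambda]=\lambda+1+\alpha,\qquad \mathbb E[\lambda'(\lambda'+1+\alpha)\mid\lambda]=(\lambda+1+\alpha)(\lambda+4+2\alpha).$$

Equation (12) follows. ∎

**Proof of Corollary 1.** Write $g_1=e^{-\alpha^2u/4}\int_0^\infty S(k)e^{-k^2u}dk$. Since $|\Gamma(1+ik)|^2=\pi k/\sinh\pi k$,

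$$S(k)=2k^3\coth(\pi k)\left|\frac{\Gamma(1+\alpha/2+ik)}{\Gamma(1+ik)}\right|^4.$$

Stirling's formula gives $S\sim2k^{3+2\alpha}$ as $k\to\infty$, while $S\sim(2/\pi)\Gamma(1+\alpha/2)^4k^2$ as $k\to0$. Rescaling $k$ by $u^{-1/2}$ and using dominated convergence proves Eq. (14).

Let $\langle\cdot\rangle_u$ denote the average with weight $S(k)e^{-k^2u}$. Integration by parts gives

$$-\frac{ug_1'}{g_1}=\frac{\alpha^2u}4+\frac12+\frac12\left\langle\frac{kS'}S\right\rangle_u.\tag{E3}$$

The product formula $|\Gamma(v+ik)|^2=\Gamma(v)^2\prod_{j\ge0}[1+k^2/(v+j)^2]^{-1}$ shows that the Gamma ratio in $S$ increases with $k$. Therefore

$$\frac{kS'}S\ge3-\frac{2\pi k}{\sinh2\pi k}>2,$$

and the right side of Eq. (E3) exceeds $3/2$.

As $\alpha\to0$, dominated convergence for $g_1$ and $g_1'$ shows that Eq. (E3) tends to $2-\langle\pi k/\sinh2\pi k\rangle_u$, with $S=2k^3\coth\pi k$. The function $\pi k/\sinh2\pi k$ decreases from $1/2$ to $0$. Its average therefore increases with $u$, since the derivative of that average is minus its covariance with $k^2$. The weight escapes to $k=\infty$ as $u\to0$ and concentrates at $k=0$ as $u\to\infty$. The limiting local exponent thus increases from $-2$ to $-3/2$. ∎
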